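\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\Cv}{\mathsf C}
\newcommand{\pp}{{\parallel\parallel}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{From Same-Grid Duality Gaps to Undetectable Faces}\\[0.35em]
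\large Sharp Dual Floors for Constrained CRRA Portfolios with Bounded Factor Premia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Same-grid certificates compare a portfolio policy with a deflator upper bound on one log-Euler grid of step $h$. We ask how close this bound can come to the grid optimum. The setting is CRRA utility with risk aversion above one, bounded polyhedral constraints, constant volatility, and bounded smooth premia driven by a nondegenerate Ornstein--Uhlenbeck factor. The log-linear deflators of Huh (2026) close the bracket exactly when continuation values per unit of wealth do not respond to traded shocks. In general the least gap is $ch+o(h)$. We identify $c$ for that family and for the class of all supermartingale deflators, where it is given by a covariance problem on the optimal face. Relaxing a constraint for one step also gains order $h$. The paired-relaxation test for binding constraints can therefore have a blind zone that survives grid refinement and every choice of deflator. We prove that this happens in Huh's one- and two-asset benchmarks. If the one-asset benchmark has a long enough horizon, or enough independent copies, then on fine grids the test detects no constraint at time zero over any prescribed bounded range of states. Writing the budget for a power $X^\alpha$ of wealth, with $1-\alpha$ a large enough multiple of $h$, removes the gap exactly. A Gaussian family of such deflators keeps a pathwise-nonnegative residual and has gap $O(h^2)$.
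\end{abstract}

\section{Introduction}

A computed portfolio policy can be audited without solving the portfolio problem. Simulation gives a lower value, and a deflator gives an upper value \citep{CK92,HKW06}. \citet{Huh26} puts both on the same log-Euler grid and turns their difference into two statements about the optimal policy. The first is a radius around the deployed policy. The second is a test that declares a constraint binding when relaxing it for one step beats the upper value. Both improve as the upper value tightens, and that paper attributes its conservative high-dimensional results to the difficulty of learning a good deflator.

Suppose that learning and simulation were perfect. Two questions would remain:
\[
\inf_{\text{deflators}}\text{(upper value)}\ \ge\ \text{grid optimum}
\quad\Longrightarrow\quad
\begin{cases}
\text{how large is the difference?}\\
\text{which binding constraints does it hide?}
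\end{cases}
\]
We call the difference, measured in log certainty equivalent, the \emph{dual floor}.

The floor can be positive although the objective is concave in the policy. A log-Euler step is the return of a constant-mix fund, and these returns do not form a convex set. A budget that is linear in wealth also holds for an investor who splits wealth between two such funds for one step. Relative to the average fund, the split pays a convex function of the return shock. This is valuable where the log marginal value of wealth is convex in that shock. Every deflator must allow for this gain, although no grid policy can collect it.

The floor is of order $h$, so it is harmless for value estimation on fine grids. For the face test, however, the signal is also of order $h$, because the constraint is relaxed for a single step. The mesh cancels, and the outcome depends on the two leading constants. We compute both.

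\paragraph{Relation to dual bounds.}
The closest work is \citet{Huh26}. The grid formulation, the log-linear deflators, the compensated residual and the paired test all come from that paper. It proves weak duality and describes exact pairs, but does not decide whether exact pairs exist in state-dependent markets. Continuous-time strong duality \citep{CK92} uses a convex set of attainable wealths and does not apply to grid policies. The H\"older form of the CRRA bound is standard \citep{GR12}. Mixtures of constant-mix funds appear in \citet{Cover91}, and the link between duality gaps and convexification is classical \citep{AE76}.

Other kinds of dual are known to be tight, including information relaxations with ideal penalties \citep{BSS10} and entropy representations \citep{DMR96,LR26}. Power transformations have been used to close gaps in nonconvex programs \citep{Li95}. What we add is the size of the deflator gap, its effect on certification, and the order of the change in the budget exponent that is needed to remove it.

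\paragraph{Relation to discretization error.}
Squared second derivatives govern discrete hedging error \citep{BKL00}, and related formulas give the cost of infrequent rebalancing \citep{Rogers01,ELM18}. Our constant for log-linear deflators has a similar form. \citet{JPR19} bound the loss from piecewise-constant controls by $O(h^{1/4})$ for general diffusions, and \citet{PR20} use duality for a posteriori error bounds in optimal investment. These works compare a discrete problem with a continuous one. We compare a grid problem with its own dual and obtain matching upper and lower constants. We know of no earlier result of this kind.

\paragraph{Contributions.}
All results are under Assumption~\ref{ass:main}, the setting described in the abstract.
\begin{enumerate}[leftmargin=1.6em]
\item \textbf{Closure criteria and sharp floors.} Theorem~\ref{thm:closure} decides when the floor is zero on a fixed grid. Theorem~\ref{thm:floor} gives its leading constant for log-linear deflators and for all deflators. No strict complementarity or regularity of switching boundaries is assumed.
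\item \textbf{Undetectable faces.} Theorem~\ref{thm:blind} gives the limiting detection threshold of the paired test. Theorem~\ref{thm:bench} exhibits blind zones in the one- and two-asset benchmarks of \citet{Huh26}. For the one-asset benchmark on fine grids, it shows that a long horizon or many independent copies disable the test at time zero on any given bounded range of states.
\item \textbf{A repair.} Theorem~\ref{thm:repair} removes the floor by changing the budget exponent by $O(h)$. It also gives a Gaussian family with floor $O(h^2)$, whose normalization needs one convex quadratic program per step.
\end{enumerate}

\paragraph{Scope.}
The certificates of \citet{Huh26} remain valid. Our results limit their power at the population level. We report no experiments and do not claim that the floor accounts for the residuals observed in that paper. The horizon and dimension thresholds are not evaluated numerically. All proofs are in the Electronic Companion.

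\section{Factor market and grid optimum}

Fix $T>0$, $h=T/K$ and $t_k=kh$. Let $Z_k=(Z_k^\parallel,Z_k^\perp)\in\R^n\times\R^{n'}$ be independent standard normal vectors that generate the filtration. The factor follows
\[
Y_{k+1}=FY_k+\sqrt h\,BZ_{k+1}\in\R^d,\qquad F=I-h\kappa_Y,\qquad B=(B_\parallel,B_\perp).
\]
The interest rate is $r(Y_k)$, the excess returns are $b(Y_k)\in\R^n$, and the volatility matrix is $A$. Weights $\pi_k$ are adapted and lie in $\cK=\{\pi:\Gamma\pi\le g\}$. We work with the exposure $a=A^\top\pi\in\cA:=A^\top\cK$ and with $\theta=A^{-1}b$. Wealth satisfies $X_{k+1}=X_kR_{k+1}(a_k)$, where
\[
R_{k+1}(a)=\exp\Bigl\{h\bigl(r(Y_k)+a\cdot\theta(Y_k)-\tfrac12|a|^2\bigr)+\sqrt h\,a\cdot Z^\parallel_{k+1}\Bigr\}.
\]
Put $\beta=1-\gamma$ and $U(x)=(x^\beta-1)/\beta$. A policy has value $J(\pi)=\E U(X_K)$ and certainty equivalent $\CE(\pi)=(\E X_K^\beta)^{1/\beta}$.

\begin{assumption}\label{ass:main}
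Risk aversion satisfies $\gamma>1$. The polyhedron $\cK$ is nonempty and bounded. The matrices $A,B,\kappa_Y$ are constant, $A$ is invertible, $BB^\top\succ0$, and $h\|\kappa_Y\|_{\rm op}\le1/2$. The functions $r,b$ are $C^2$ and are bounded together with their first two derivatives.
\end{assumption}

Let $f(y,a)=r(y)+a\cdot\theta(y)-\frac\gamma2|a|^2$. Every problem below starts at a date $k$, in a state $y$, with unit wealth. Dynamic programming and a Gaussian shift give the optimal certainty equivalent $\CE^\star=q_k(y)^{1/\beta}$, where $q_K=1$ and
\begin{equation}\label{eq:dp}
w_k(x)=\E q_{k+1}(x+\sqrt h\,BZ),\qquad
q_k(y)=\min_{a\in\cA}e^{\beta hf(y,a)}w_k(Fy+\beta hB_\parallel a).
\end{equation}
The minimand equals $\E_k[R_{k+1}(a)^\beta q_{k+1}(Y_{k+1})]$ and is strictly convex in $a$. Let $a_k^\star(y)$ be its minimizer. Write $\omega_k=\log w_k$, $x_k=Fy+\beta hB_\parallel a^\star_k$, and
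\begin{align*}
\hat a_k&=\gamma^{-1}\bigl(\theta(y)+B_\parallel^\top\nabla\omega_k(x_k)\bigr),&
\lambda_k&=\gamma(\hat a_k-a_k^\star),\\
M_k&=B^\top\nabla^2\omega_k(x_k)B,&
\cD_k(z)&=\omega_k(x_k+z)-\omega_k(x_k)-\nabla\omega_k(x_k)\cdot z.
\end{align*}
The first-order condition is
\begin{equation}\label{eq:foc}
\lambda_k\cdot v\le0\quad\text{for all }v\in\cA-a_k^\star,
\qquad\text{that is,}\qquad a_k^\star=\Proj_\cA\hat a_k .
\end{equation}
Let $\Q$ be the probability with one-step densities
\[
L_{k+1}=R_{k+1}(a_k^\star)^\beta q_{k+1}(Y_{k+1})/q_k(Y_k).
\]
We write $\E^\Q_{k,y}$ for its expectation from $Y_k=y$.

\paragraph{Notation guide.}
For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius product and norm. The subscripts $\pp$, ${\parallel\perp}$ and ${\perp\perp}$ denote blocks. Constants $C$ and $O(\cdot)$ terms may depend on the market and on $T$, but not on $h$, $k$ or $y$, unless stated otherwise.

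\section{Deflator classes and closure on a fixed grid}

\subsection{Linear and power budgets}

For $\alpha\in[1/2,1]$, let $\cH_\alpha$ consist of the positive adapted processes with $H_k=1$ whose increments $\xi_{i+1}=H_{i+1}/H_i$ satisfy
\begin{equation}\label{eq:budget}
\E_i[\xi_{i+1}R_{i+1}(a)^\alpha]\le1\qquad\text{for all }a\in\cA.
\end{equation}
Equivalently, $HX^\alpha$ is a supermartingale under every policy. Thus $\cH_1$ is the class of \emph{all} supermartingale deflators, Markov or not.

The family of \citet{Huh26} is the subclass $\cH_\lin\subset\cH_1$ given by
\[
\xi_{i+1}=\exp\Bigl\{-h(r+g^\top\mu_i)-\sqrt h\,\vartheta_i\cdot Z_{i+1}^\parallel-\tfrac h2|\vartheta_i|^2\Bigr\}\Lambda_i(Z_{i+1}^\perp),
\qquad \vartheta_i=\theta-A^{-1}\Gamma^\top\mu_i.
\]
Here $\mu_i\ge0$, and $\Lambda_i$ is any positive function with Gaussian mean one. Both may depend on the history up to date $i$. Gaussian integration gives $\E_i[\xi_{i+1}R_{i+1}(A^\top\pi)]=e^{-h\mu_i^\top(g-\Gamma\pi)}$.

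Set $p=(\gamma-1)/(\gamma-1+\alpha)$ and
\[
U^\star_\alpha(z)=\sup_{x>0}\{U(x)-zx^\alpha\}=\frac1{\gamma-1}-\frac{(\alpha z)^p}{\alpha p}.
\]
For $H\in\cH_\alpha$ and $\upsilon>0$, every policy satisfies $J(\pi)\le D(\upsilon,H):=\E U_\alpha^\star(\upsilon H_K)+\upsilon$. Minimizing over the scalar gives
\begin{equation}\label{eq:dualce}
\min_{\upsilon>0}D(\upsilon,H)=U(\CE_{\rm dual}(H)),\qquad
\CE_{\rm dual}(H)=(\E H_K^p)^{-1/(\alpha p)}.
\end{equation}
The dual floor of a class $\cH\subset\cH_\alpha$ is
\[
\Delta_k(y;\cH)=\inf_{H\in\cH}\log\frac{\CE_{\rm dual}(H)}{\CE^\star}\ \ge0.
\]

\subsection{When the bracket closes}

\begin{theorem}[Exact closure criteria]\label{thm:closure}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[label=(\roman*)]
\item $\Delta_k(y;\cH_\lin)=0$ if and only if $B_\parallel^\top\nabla q_i\equiv0$ for every $i>k$. In that case the optimal action maximizes $f(Y_i,\cdot)$ at every date $i\ge k$.
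\item $\Delta_k(y;\cH_\alpha)=0$ if and only if
\begin{equation}\label{eq:closure}
\alpha h\,\lambda_i\cdot v-\tfrac12\alpha(1-\alpha)h|v|^2+\cD_i(\alpha hB_\parallel v)\le0
\qquad\text{for all }v\in\cA-a_i^\star
\end{equation}
holds at $(k,y)$ and at every state of every date $k<i<K$. If it fails at such a later date, then $\Delta_k(\cdot;\cH_\alpha)$ is bounded away from zero on compact sets.
\end{enumerate}
\end{theorem}

So any hedging demand rules out an exact log-linear pair. For arbitrary deflators, take $\alpha=1$ in \eqref{eq:closure}. The middle term vanishes, and the first term vanishes along the face that contains $a_i^\star$ in its relative interior. Any positive curvature of $v\mapsto\omega_i(x_i+hB_\parallel v)$ along that face then opens a gap.

\section{The first-order dual floor}

\subsection{Limit objects}

Let $\mathcal L\varphi=-(\kappa_Yy)\cdot\nabla\varphi+\frac12\tr(BB^\top\nabla^2\varphi)$, and consider
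\begin{equation}\label{eq:hjb}
\partial_tq+\mathcal Lq+\min_{a\in\cA}\beta\{f(y,a)q+B_\parallel a\cdot\nabla q\}=0,\qquad q(T,\cdot)=1.
\end{equation}
Lemma~\ref{lem:limit} shows that there is a unique classical solution with $q,\nabla q,\nabla^2q$ bounded and continuous, and that $\inf q>0$. Define
\[
u=\log q,\qquad \hat a=\gamma^{-1}(\theta+B_\parallel^\top\nabla u),\qquad a^\star=\Proj_\cA\hat a,\qquad M=B^\top\nabla^2u\,B.
\]
Write $\bar\E_{t,y}$ for expectation when $Y_t=y$ and
\begin{equation}\label{eq:sde}
dY_\tau=\bigl(-\kappa_YY_\tau+\beta B_\parallel a^\star+BB^\top\nabla u\bigr)d\tau+B\,d\bar W_\tau ,
\end{equation}
where $\bar W$ is a Brownian motion.

\subsection{A covariance problem on the optimal face}

Let $\mathcal C(a)$ be the set of covariance matrices of probability measures on $\cA$ with mean $a$. Such a measure describes a split of wealth among funds whose average exposure is $a$. For a symmetric $n\times n$ matrix $S$, define
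\[
\Phi(a,S)=\max_{\Cv\in\mathcal C(a)}\Bigl\{\tfrac12\langle S,\Cv\rangle-\tfrac\gamma4\|\Cv\|^2\Bigr\}.
\]

\begin{proposition}[Value of a split]\label{prop:phi}
The function $\Phi$ is continuous, $0\le\Phi(a,S)\le\|S\|^2/(4\gamma)$, and
\begin{equation}\label{eq:phidual}
\Phi(a,S)=\inf_{S'=S'^\top,\ e\in\R^n}\Bigl\{\frac{\|S-S'\|^2}{4\gamma}+\max_{v\in\cA-a}\bigl(\tfrac12v^\top S'v-e\cdot v\bigr)\Bigr\}.
\end{equation}
Moreover, $\Phi(a,S)>0$ if and only if $v^\top Sv>0$ for some $v$ parallel to the smallest face of $\cA$ containing $a$.
\end{proposition}

For $s\ge0$, and with integrands evaluated at $(\tau,Y_\tau)$, set
\begin{align*}
c_\lin(t,y)&=\bar\E_{t,y}\int_t^T\Psi(M)\,d\tau,\qquad
\Psi(M)=\frac{\|M_\pp\|^2+2\|M_{\parallel\perp}\|^2}{4\gamma},\\
c_s(t,y)&=\bar\E_{t,y}\int_t^T\Phi(a^\star,M_\pp-sI)\,d\tau.
\end{align*}

\begin{theorem}[Sharp dual floors]\label{thm:floor}
Under Assumption~\ref{ass:main}, as $h\to0$,
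\[
\Delta_k(y;\cH_\lin)=h\,c_\lin(t_k,y)+o(h),\qquad
\Delta_k(y;\cH_{1-sh})=h\,c_s(t_k,y)+o(h),
\]
uniformly in $k$ and for $(y,s)$ in compact sets. In particular, the floor over all supermartingale deflators is $h\,c_0(t_k,y)+o(h)$.
\end{theorem}

The two constants measure different things. A log-linear deflator cannot change the covariance of the traded shocks, or their covariance with the other shocks. It pays for curvature of either sign. A general deflator can change both, and it pays only for the convexity that splits along the optimal face can exploit.

If $c_0>0$, the residual $D-J$ is at least of order $h$ even for the optimal policy. A policy radius proportional to its square root is then at least of order $\sqrt h$ when the true error is zero.

\section{From dual floors to undetectable faces}

Fix a row $j$ of $\Gamma\pi\le g$. Let $\pi^{j,\varepsilon}$ be a policy that may exceed this row by $\varepsilon$ at the starting date and is otherwise feasible. The paired statistic of \citet[Section~5.3]{Huh26} has mean
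\begin{equation}\label{eq:paired}
J(\pi^{j,\varepsilon})-D(\upsilon,H),
\end{equation}
and the row is certified when a lower confidence bound for this mean is positive.

Call row $j$ \emph{detectable by $\cH$} at $(k,y)$ if \eqref{eq:paired} is positive for some $\varepsilon>0$, $\pi^{j,\varepsilon}$, $\upsilon>0$ and $H\in\cH$. An undetectable row can be certified only on the event that the confidence bound fails, whatever the sample size.

Let $\cA^j$ be $\cA$ with row $j$ deleted. Let $G_k^j(y)$ be the gain in optimal log certainty equivalent when $\cA^j$ replaces $\cA$ at date $k$. We call the row \emph{strictly binding} if $G_k^j(y)>0$. By convexity, such a row is active at the optimum. Define
\[
\mathfrak g_j(t,y)=\frac\gamma2\bigl\{\dist(\hat a,\cA)^2-\dist(\hat a,\cA^j)^2\bigr\}.
\]

\begin{theorem}[Mesh-independent detection threshold]\label{thm:blind}
Under Assumption~\ref{ass:main}, row $j$ is detectable by $\cH$ at $(k,y)$ if and only if $G_k^j(y)>\Delta_k(y;\cH)$. Moreover, $G_k^j(y)=h\,\mathfrak g_j(t_k,y)+o(h)$ locally uniformly. Consequently:
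\begin{enumerate}[label=(\roman*)]
\item on a compact subset of $\{\mathfrak g_j>c_0\}$, the row is detectable by $\cH_1$ on all sufficiently fine grids;
\item on a compact subset of $\{\mathfrak g_j<c_0\}$, it is undetectable by $\cH_1$ on all sufficiently fine grids.
\end{enumerate}
The same holds for $\cH_\lin$ with $c_\lin$ in place of $c_0$.
\end{theorem}

We call $\{0<\mathfrak g_j<c_0\}$ the \emph{blind zone}. On its compact subsets and on fine grids, the row is strictly binding and no supermartingale deflator detects it. The gain $\mathfrak g_j$ concerns one row and one date, whereas $c_0$ accumulates over all assets and all remaining dates. Section~\ref{sec:bench} uses this difference.

\section{Power deflators and compensated residuals}

For $\alpha<1$, the middle term of \eqref{eq:closure} is negative and of order $(1-\alpha)h$. The last term is only of order $h^2$. A small change of exponent should therefore close the bracket.

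To obtain an explicit family, choose adapted vectors $m_i$ and matrices $\Omega_i\succ0$ with $\alpha(\Omega_i)_\pp\preceq I$. Put
\begin{equation}\label{eq:gauss}
\begin{aligned}
\psi_i(a)&=r+a\cdot(\theta+m_i^\parallel)-\tfrac12a^\top\bigl(I-\alpha(\Omega_i)_\pp\bigr)a,\\
\xi_{i+1}&=\exp\Bigl\{-\alpha h\max_\cA\psi_i\Bigr\}\,\frac{d\cN(\sqrt h\,m_i,\Omega_i)}{d\cN(0,I)}(Z_{i+1}).
\end{aligned}
\end{equation}
The maximum is a convex quadratic program. Denote this family by $\cG_\alpha$.

\begin{theorem}[Closing the bracket]\label{thm:repair}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[label=(\roman*)]
\item $\cG_\alpha\subset\cH_\alpha$. For $H\in\cG_\alpha$ and any policy, put $\kappa_i=\alpha\{\max_\cA\psi_i-\psi_i(a_i)\}$. Then
\[
D(\upsilon,H)-J(\pi)=\E\Bigl[\bigl\{U_\alpha^\star(\upsilon H_K)+\upsilon H_KX_K^\alpha-U(X_K)\bigr\}
+\upsilon\sum_{i=k}^{K-1}H_iX_i^\alpha(1-e^{-h\kappa_i})\Bigr].
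\]
The term in braces and every summand are pathwise nonnegative.
\item There are constants $s_0,C$ such that, for all small $h$, all $\alpha\in[1/2,1-s_0h]$ and all $(k,y)$,
\[
\Delta_k(y;\cH_\alpha)=0,\qquad \Delta_k(y;\cG_\alpha)\le Ch^2 .
\]
\item For these $h$ and $\alpha$, the class $\cH_\alpha$ detects every strictly binding row, and $\cG_\alpha$ detects every row with $G_k^j(y)>Ch^2$.
\end{enumerate}
\end{theorem}

Part~(i) extends the residual identity of \citet{Huh26}. Subtracting its integrand from the paired utility difference again gives a statistic with mean \eqref{eq:paired}. By part~(iii), the Gaussian family detects the row on every compact subset of $\{\mathfrak g_j>0\}$ once the grid is fine enough. Validity does not require knowledge of $s_0$.

The order of $1-\alpha$ is sharp whenever $c_0(t,y)>0$. In that case Theorem~\ref{thm:floor} shows that an exponent $1-o(h)$ leaves the leading term of the floor unchanged.

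\section{Blind zones in the predictable-return benchmarks}\label{sec:bench}

We take the markets of Sections~7 and~8 of \citet{Huh26}. Both have $d=1$, $T=1$, $\gamma=3$, $r=0.02$ and $\kappa_Y=1.5$. In Market~I we include the cap used in that paper's dynamic program.
\begin{center}\small
\begin{tabular}{lll}
\toprule
& Market I & Market II\\
\midrule
Constraints & $0\le\pi\le1.5$ & $\pi\ge0$, $\pi_1+\pi_2\le1$\\
Volatilities & $0.2$ & $0.18$ and $0.22$, correlation $0.25$\\
Premia & $0.025+0.1\tanh(y/0.3)$ & $0.045+0.105\tanh4y$, \ $0.06-0.12\tanh4y$\\
Factor loading & $|B|=0.35$, $B_\parallel=-0.35|B|$ & $|B|=0.3$, $B_\parallel=(-0.35,0.15)|B|$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Binding rows that no deflator detects]\label{thm:bench}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{Fixed grid.} In Market~I, let $K\ge3$ and $k\le K-3$. Then $\Delta_k(y;\cH_1)>0$ for all $y$. On a nonempty open interval of states, the no-short row is strictly binding but undetectable by $\cH_1$.
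\item \emph{Refinement.} In both markets, $c_0(t,y)>0$ for all $t<T$ and all $y$. For each $t<T$ and each no-short row, the blind zone contains a nonempty open interval of states.
\item \emph{Horizon.} Let $\mathcal Y$ be a compact interval. There is $T_0$ such that, in Market~I with any horizon $T\ge T_0$ and on all sufficiently fine grids, no row is detectable by $\cH_1$ at $(0,y)$ for any $y\in\mathcal Y$.
\item \emph{Dimension.} Let $\mathcal Y$ be a compact interval. Take $n$ independent copies of the asset and factor of Market~I, with $T=1$ and $\cK=[0,1.5]^n$. There is $n_0$ such that, for each $n\ge n_0$ and on all sufficiently fine grids, no row is detectable by $\cH_1$ at $(0,y)$ for any $y\in\mathcal Y^n$.
\end{enumerate}
In (iii) and (iv), $\mathfrak g_j>0$ for the no-short row of every asset whose factor lies below a level that does not depend on $T$ or $n$.
\end{theorem}

Part~(i) includes the grid $K=30$ used in \citet{Huh26}. The log-linear family is also well above the best possible floor in Market~I. With $\rho=-0.35$, we have $\Psi(M)=(2\rho^{-2}-1)M_\pp^2/(4\gamma)$, so Proposition~\ref{prop:phi} gives $c_\lin\ge15\,c_0$.

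\section{Discussion and conclusion}

Part of a same-grid residual can be structural. In the markets studied here, the log-linear family leaves $hc_\lin$ to first order, and no supermartingale deflator leaves less than $hc_0$. These terms vanish with the mesh, but at the same rate as the signal in the face test. Richer deflators with a linear budget can only lower the detection threshold from $c_\lin$ to $c_0$. A change of order $h$ in the budget exponent lowers it to zero.

We have not treated unbounded constraint sets, state-dependent volatilities, or the boundary case $\mathfrak g_j=c_0$. We have also not studied the cost of learning the covariance field in \eqref{eq:gauss}.

\clearpage
\begin{center}{\LARGE\bfseries Electronic Companion}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
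\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{ec:aux} proves estimates that are uniform in the mesh and reduces the floor to a one-step problem. Section~\ref{ec:proofs} proves the stated results. Assumption~\ref{ass:main} holds throughout.

\section{Auxiliary estimates}\label{ec:aux}

\subsection{Regularity and convergence of the grid problem}

Let $\|\varphi\|_\ell$ be the sum of the supremum norms of $\varphi$ and its weak derivatives up to order $\ell$. Write $\mathsf G\varphi(x)=\E\varphi(x+\sqrt hBZ)$ and $P\varphi=(\mathsf G\varphi)\circ F$.

\begin{lemma}\label{lem:reg}
We have $C^{-1}\le q_k,w_k\le C$, $\|w_k\|_3+\|\omega_k\|_3\le C$, and $\|\log q_{k+1}-\omega_k\|_1\le Ch$. The map $a_k^\star$ is $C$-Lipschitz.
\end{lemma}

\begin{proof}
The first bounds follow from \eqref{eq:dp}, since $f$ is bounded on $\R^d\times\cA$. For fixed $h$, every derivative of the Gaussian convolution $w_k$ is bounded. Define
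\begin{align*}
\phi_k(y,a)&=h^{-1}\bigl\{e^{\beta hf(y,a)}w_k(Fy+\beta hB_\parallel a)-w_k(Fy)\bigr\}\\
&=\beta\int_0^1e^{\tau\beta hf(y,a)}\bigl\{f(y,a)w_k+B_\parallel a\cdot\nabla w_k\bigr\}(Fy+\tau\beta hB_\parallel a)\,d\tau
\end{align*}
and $\phi_k^\star=\min_{a\in\cA}\phi_k(\cdot,a)$. Then $\|\phi_k(\cdot,a)\|_\ell\le C\|w_k\|_{\ell+1}$ for $\ell\le2$, and
\begin{equation}\label{eq:duhamel}
q_k=w_k\circ F+h\phi_k^\star,\qquad w_k\circ F=Pq_{k+1}=1+h\sum_{i=k+1}^{K-1}P^{i-k}\phi_i^\star.
\end{equation}

The matrices $F^{\pm i}$ are uniformly bounded for $i\le K$. Hence $P^i$ is a Gaussian convolution with covariance at least $C^{-1}ihI$, composed with $F^i$. It follows that $\|P^i\varphi\|_{\ell+1}\le C(ih)^{-1/2}\|\varphi\|_\ell$.

Suppose that $\|\phi_i^\star\|_\ell\le C(1+\|w_i\|_{\ell+1})$ for all $i$. Then \eqref{eq:duhamel} gives
\[
\|w_k\|_{\ell+1}\le C+C\sum_{i>k}h(t_i-t_k)^{-1/2}\|w_i\|_{\ell+1}.
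\]
Multiply by $e^{-\sigma(T-t_k)}$ and maximize over $k$. Since $\sum_{i\ge1}h(ih)^{-1/2}e^{-\sigma ih}\le2\sigma^{-1/2}$, a large fixed $\sigma$ absorbs the sum. Thus $\|w_k\|_{\ell+1}\le C$.

The supposition holds for $\ell=1$, because minimization preserves Lipschitz bounds. So $\|w_k\|_2\le C$. Next,
\[
\nabla_a\phi_k=\beta e^{\beta hf}\bigl\{w_k\nabla_af+B_\parallel^\top\nabla w_k\bigr\}(Fy+\beta hB_\parallel a),
\]
so the mixed derivative $\nabla_y\nabla_a\phi_k$ is bounded. Differentiating $\E_k[R_{k+1}(a)^\beta q_{k+1}]$ twice and dropping the square term, as in \citet{Huh26}, gives $\nabla_a^2\phi_k\succeq(\gamma-1)q_kI$ on $\cA$. Hence $a_k^\star$ is $C$-Lipschitz. The envelope formula $\nabla\phi_k^\star=\nabla_y\phi_k(y,a_k^\star(y))$ now gives the supposition for $\ell=2$. So $\|w_k\|_3\le C$, and likewise $\|\omega_k\|_3\le C$.

Finally, for $k\le K-2$,
\[
q_{k+1}-w_k=(I-\mathsf G)(w_{k+1}\circ F)+h(I-\mathsf G)\phi^\star_{k+1}.
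\]
Both terms are $O(h)$ in $\|\cdot\|_1$, the first by Taylor's formula. For $k=K-1$ the difference is zero. The bounds already proved transfer this estimate to the logarithms.
\end{proof}

\begin{lemma}\label{lem:limit}
Equation \eqref{eq:hjb} has a unique classical solution with $q,\nabla q,\nabla^2q$ bounded and continuous, and $\inf q>0$. As $h\to0$, $(\hat a_k,a_k^\star,M_k)-(\hat a,a^\star,M)(t_k,\cdot)\to0$ locally uniformly. If $(t_k,y_h)\to(t,y)$ and $\Theta$ is bounded and continuous, then
\begin{equation}\label{eq:riemann}
\E^\Q_{k,y_h}\sum_{i=k}^{K-1}h\,\Theta(t_i,Y_i,a_i^\star,M_i)\longrightarrow\bar\E_{t,y}\int_t^T\Theta(\tau,Y_\tau,a^\star,M)\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
Apply $\mathsf G$ to the first identity in \eqref{eq:duhamel} and use Lemma~\ref{lem:reg}. Locally uniformly in $y$,
\[
w_{k-1}-w_k=h\Bigl[\mathcal Lw_k+\min_{a\in\cA}\beta\{fw_k+B_\parallel a\cdot\nabla w_k\}\Bigr]+O(h^{3/2}).
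\]
The linear time interpolants of $w_k$ are therefore locally Lipschitz in time and bounded in $\|\cdot\|_3$. By Arzel\`a--Ascoli, subsequences converge locally uniformly together with two space derivatives. Summing the display shows that every limit solves \eqref{eq:hjb}.

The difference of two solutions solves a linear equation with zero terminal value, whose operator is $\mathcal L$ plus first- and zeroth-order terms with bounded coefficients. It vanishes by It\^o's formula and Girsanov's theorem. So the whole family converges. By \eqref{eq:foc}, so do $\hat a_k$, $a_k^\star$ and $M_k$.

Lemma~\ref{lem:step} below uses only Lemma~\ref{lem:reg}. It shows that under $\Q$
\begin{equation}\label{eq:chain}
Y_{i+1}-Y_i=h\bigl(-\kappa_YY_i+\beta B_\parallel a_i^\star+BB^\top\nabla\omega_i(x_i)\bigr)+\sqrt h\,B\zeta_{i+1}.
\end{equation}
Here the $\zeta_{i+1}$ are martingale differences with conditional covariance $I+O(h)$ and bounded fourth moments. By the martingale functional central limit theorem, $\sqrt h\sum\zeta_i$ converges to Brownian motion. The drift has uniform linear growth and converges locally uniformly to the drift in \eqref{eq:sde}, which is Lipschitz in $y$. Gronwall's inequality gives weak convergence of the chain to \eqref{eq:sde}, and \eqref{eq:riemann} follows.
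\end{proof}

The starting points in \eqref{eq:riemann} may vary with $h$. Hence the limit is continuous in $(t,y)$ and the convergence is locally uniform.

\subsection{The one-step law}

Fix $(k,y)$ and drop the date index. Write $\EE$ for one-step expectation under $\Q$, and put
\[
\eta=B^\top\nabla\omega(x),\qquad \zeta=Z-\sqrt h\,\bigl(\beta(a^\star,0)+\eta\bigr),\qquad
\tilde R_v=R(a^\star+v)/R(a^\star).
\]
Direct substitution gives
\begin{equation}\label{eq:rel}
\tilde R_v=\exp\bigl\{\sqrt h\,v\cdot\zeta^\parallel-\tfrac h2|v|^2+h\lambda\cdot v\bigr\}.
\end{equation}
Let $\E_0$ denote expectation when $\zeta$ is standard normal. For symmetric $N$, let $\chi_N(\zeta)=\frac12(\zeta^\top N\zeta-\tr N)$. Then $\E_0\chi_N=0$ and $\E_0[\chi_N\chi_{N'}]=\frac12\langle N,N'\rangle$. We write $N\oplus N'$ for a block-diagonal matrix.

\begin{lemma}\label{lem:step}
Under $\Q$, the vector $\zeta$ has mean zero and covariance $I+hM$. For all real $\alpha$ and all $v\in\R^n$,
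\begin{equation}\label{eq:mgf}
\log\EE\tilde R_v^\alpha=\alpha h\lambda\cdot v-\tfrac12\alpha(1-\alpha)h|v|^2+\cD(\alpha hB_\parallel v).
\end{equation}
The density $l$ of $\zeta$ relative to $\cN(0,I)$ satisfies
\begin{equation}\label{eq:density}
|\log l|\le C\sqrt h(1+|\zeta|),\qquad |\log l-h\chi_M|\le Ch^{3/2}(1+|\zeta|^3).
\end{equation}
In particular, $l=1+h\chi_M+O(h^{3/2})$ in $L^2(\cN(0,I))$.
\end{lemma}

\begin{proof}
By the Gaussian shift behind \eqref{eq:dp}, the vector $\zeta+\sqrt h\eta$ has density $z\mapsto q_{k+1}(x+\sqrt hBz)/w(x)$ relative to $\cN(0,I)$. A second shift gives
\[
\log\EE e^{\sqrt h\,z\cdot\zeta}=\tfrac h2|z|^2+\cD(hBz).
\]
This yields the mean and covariance and, with \eqref{eq:rel}, the identity \eqref{eq:mgf}. Also
\[
\log l=-\sqrt h\,\eta\cdot\zeta-\tfrac h2|\eta|^2+\log q_{k+1}(x+hB\eta+\sqrt hB\zeta)-\omega(x).
\]
Lemma~\ref{lem:reg} gives the first bound in \eqref{eq:density}.

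For the second, replace $\log q_{k+1}$ by $\omega$. The error is a constant of order $h$ plus $O(h^{3/2}|\zeta|)$. Taylor's formula at $x$ then gives
\[
\log l=c+h\chi_M+O\bigl(h^{3/2}(1+|\zeta|^3)\bigr)
\]
with a constant $c=O(h)$. Now $|l-1-\log l|\le(\log l)^2e^{|\log l|}$, which is $O(h^2)$ in $L^2$. Since $\E_0l=1$, we get $c=O(h^{3/2})$. Both remaining claims follow.
\end{proof}

\subsection{From one-step defects to the floor}

For $H\in\cH_\alpha$, set
\[
V_{i+1}=\xi_{i+1}R_{i+1}(a_i^\star)^\alpha/L_{i+1},\qquad V=\prod_{i=k}^{K-1}V_{i+1}.
\]
The budget \eqref{eq:budget} becomes
\begin{equation}\label{eq:feas}
\E_i^\Q[V_{i+1}\tilde R_v^\alpha]\le1\qquad\text{for all }v\in\cA-a_i^\star.
\end{equation}
In particular, $\E_i^\Q V_{i+1}\le1$. Let $X^\star$ be optimal wealth. We have $\prod_iL_{i+1}=(X_K^\star)^\beta/q_k(y)$ and $\beta(1-p)=-\alpha p$, so
\begin{equation}\label{eq:renyi}
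\Delta(H):=\log\frac{\CE_{\rm dual}(H)}{\CE^\star}=-\frac1{\alpha p}\log\E^\Q V^p .
\end{equation}
Define the one-step defect $\delta_i=-(\alpha p)^{-1}\log\E_i^\Q V_{i+1}^p\ge0$.

We use two inequalities, valid on any probability space for positive $V$ and $W$. First, $1-p+px-x^p\ge C^{-1}(\sqrt x-1)^2$ for $x\ge0$, uniformly in $\alpha\in[1/2,1]$. With Cauchy--Schwarz this gives
\begin{equation}\label{eq:hell}
\E V\le1\quad\Longrightarrow\quad\E|V^p-1|\le\E|V-1|\le C\sqrt{1-\E V^p}.
\end{equation}
Second, H\"older's inequality gives $\E V^p\le(\E[VW])^p(\E W^{\beta/\alpha})^{1-p}$, so
\begin{equation}\label{eq:witness}
\E[VW]\le1\quad\Longrightarrow\quad-\frac1{\alpha p}\log\E V^p\ge\frac1\beta\log\E W^{\beta/\alpha}.
\end{equation}

\begin{lemma}[Defects add]\label{lem:add}
Let $d_i\ge0$ be adapted, with $\mathsf S=\sum_id_i\le\epsilon\le1$ for a constant $\epsilon$. If $\delta_i\ge d_i$ for all $i$, then $\Delta(H)\ge\E^\Q\mathsf S-C\epsilon^{3/2}$. If $\delta_i\le d_i$ for all $i$, then $\Delta(H)\le\min\{\epsilon,\ \E^\Q\mathsf S+C\epsilon^{3/2}\}$.
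\end{lemma}

\begin{proof}
Put $\mathsf D=1-\E^\Q V^p$, so that $\alpha p\Delta(H)=-\log(1-\mathsf D)\ge\mathsf D$.

In the first case, successive conditioning gives $\E^\Q[V^pe^{\alpha p\mathsf S}]\le1$. By \eqref{eq:hell},
\[
\mathsf D\ge\alpha p\,\E^\Q[V^p\mathsf S]\ge\alpha p\,\E^\Q\mathsf S-C\epsilon\sqrt{\mathsf D}.
\]
This proves the claim if $\mathsf D\le\epsilon$. Otherwise $\Delta(H)\ge\epsilon\ge\E^\Q\mathsf S$.

In the second case, $\E^\Q[V^pe^{\alpha p\mathsf S}]\ge1$. Hence $\Delta(H)\le\epsilon$ and $\mathsf D\le\epsilon$. By \eqref{eq:hell} again,
\[
\mathsf D\le\E^\Q[V^p(e^{\alpha p\mathsf S}-1)]\le\alpha p\,\E^\Q\mathsf S+C\epsilon^{3/2}.
\]
Finally, $\alpha p\Delta(H)=\mathsf D+O(\epsilon^2)$.
\end{proof}

\begin{lemma}[Gaussian trial factors]\label{lem:trial}
Let the symmetric matrix $N$ and the vector $e\in\R^n$ range over a bounded set, and let $h$ be small. Let $\nu$ be the density of $\cN(-h^{3/2}(e,0),I+hN)$ relative to $\cN(0,I)$. Uniformly in $\alpha\in[1/2,1]$, the one-step factor $\nu(\zeta)/l(\zeta)$ satisfies
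\begin{align}
\log\EE\Bigl[\frac\nu l\tilde R_v^\alpha\Bigr]&=\alpha h\lambda\cdot v-\tfrac12\alpha(1-\alpha)h|v|^2+\tfrac12\alpha^2h^2v^\top N_\pp v-\alpha h^2e\cdot v,\label{eq:trialbudget}\\
-\frac1{\alpha p}\log\EE\Bigl(\frac\nu l\Bigr)^p&=\frac{h^2\|N-M\|^2}{4(\gamma-1+\alpha)}+O\bigl(h^{5/2}\|N-M\|+h^3\bigr).\label{eq:trialdefect}
\end{align}
\end{lemma}

\begin{proof}
The first identity is a Gaussian integral of \eqref{eq:rel}. For the second, let $\mathsf X=\log(\nu/l)$. By \eqref{eq:density} and the explicit form of $\nu$,
\[
\mathsf X=h\chi_{N-M}+O\bigl(h^{3/2}(1+|\zeta|^3)\bigr),\qquad |\mathsf X|\le C\sqrt h(1+|\zeta|^2).
\]
Hence $\EE[|\mathsf X|^3e^{|\mathsf X|}]=O(h^3)$, and
\[
\EE\mathsf X^2=\tfrac12h^2\|N-M\|^2+O(h^{5/2}\|N-M\|+h^3).
\]
Since $\EE e^{\mathsf X}=1$,
\[
1-\EE e^{p\mathsf X}=\EE[1-p+pe^{\mathsf X}-e^{p\mathsf X}]=\tfrac12p(1-p)\EE\mathsf X^2+O(h^3).
\]
Take logarithms and use $(1-p)/\alpha=1/(\gamma-1+\alpha)$.
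\end{proof}

\section{Full proofs}\label{ec:proofs}

\subsection{Proof of Theorem~\ref{thm:closure}}

(i) Suppose the floor is zero, and take a minimizing sequence. Each partial product of the $V_{i+1}$ has $\Q$-mean at most one and $p$th moment at least $\E^\Q V^p\to1$. By \eqref{eq:hell}, all partial products tend to one in probability. Along a subsequence, every $V_{i+1}$ therefore tends to one almost surely.

Fix the history up to date $i$ and the value of $Z_{i+1}^\perp$. Then $\log V_{i+1}+\log q_{i+1}(Y_{i+1})$ is affine in $Z^\parallel_{i+1}$. An almost-everywhere limit of affine functions is affine. So, for almost every such choice, the bounded function $\log q_{i+1}(Y_{i+1})$ is affine in $Z^\parallel_{i+1}$, hence constant in it. Since $q_{i+1}$ is continuous and $B$ is onto, $B_\parallel^\top\nabla q_{i+1}\equiv0$.

Conversely, suppose this holds for all $i\ge k$. Then $w_i$ is also constant along the range of $B_\parallel$, so $a_i^\star$ maximizes $f(Y_i,\cdot)$. Let $\mu_i$ be the minimum-norm KKT multiplier of this program, so that $\vartheta_i=\gamma a_i^\star$. Take $\Lambda_i=q_{i+1}(Y_{i+1})/w_i(FY_i)$, which does not depend on $Z_{i+1}^\parallel$. Then $V_{i+1}$ does not depend on $Z_{i+1}$, and its conditional $\Q$-mean is one by complementary slackness. So $V=1$, and \eqref{eq:renyi} gives a zero gap.

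(ii) By \eqref{eq:mgf}, condition \eqref{eq:closure} says that $V_{i+1}\equiv1$ satisfies \eqref{eq:feas}. This choice has zero gap.

Suppose instead that $\EE\tilde R_v^\alpha>1$ at some $(i,y')$. Put $a=a_i^\star(y')+v$ and
\[
W=1-\tau+\tau\bigl(R_{i+1}(a)/R_{i+1}(a_i^\star)\bigr)^\alpha .
\]
At $y'$, the right derivative of $\EE W^{\beta/\alpha}$ at $\tau=0$ is negative. Fix a small $\tau>0$. By continuity, $\EE W^{\beta/\alpha}\le1-c$ on an open neighborhood $O$ of $y'$, for some $c>0$. Redefine $W=1$ when $Y_i\notin O$. Then \eqref{eq:feas} gives $\E^\Q[VW]\le1$ for every $H\in\cH_\alpha$, and \eqref{eq:witness} gives
\[
\Delta_k(y;\cH_\alpha)\ge\beta^{-1}\log\bigl(1-c\,\Q_{k,y}(Y_i\in O)\bigr).
\]
This is positive if $(i,y')=(k,y)$. If $i>k$, the probability is positive for every $y$ and lower semicontinuous by Fatou's lemma. It is therefore bounded away from zero on compact sets.\qed

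\subsection{Proof of Proposition~\ref{prop:phi}}

The bounds follow from $0\in\mathcal C(a)$ and from maximizing over all symmetric $\Cv$.

In \eqref{eq:phidual}, replace the maximum over $v$ by a maximum over probability measures $\mathfrak m$ on $\cA-a$. The objective is affine and weakly continuous in $\mathfrak m$, which ranges over a compact convex set. It is convex and continuous in $(S',e)$. The minimax theorem \citep{Sion58} lets us exchange the infimum and the maximum. The infimum over $e$ forces $\mathfrak m$ to have mean zero. If $\Cv$ is its covariance, the infimum over $S'$ is attained at $S-\gamma\Cv$ and equals $\frac12\langle S,\Cv\rangle-\frac\gamma4\|\Cv\|^2$. This proves \eqref{eq:phidual}. As an infimum of continuous functions, $\Phi$ is upper semicontinuous.

For lower semicontinuity, fix $a$. Since $\cA$ is a polyhedron, there is $\varrho>0$ such that $z=a+\varrho(a'-a)/|a'-a|\in\cA$ for every $a'\in\cA\setminus\{a\}$. Let $\mathfrak m$ be a probability on $\cA$ with mean $a$, and let $\tau=|a'-a|/\varrho\le1$. Then $(1-\tau)\mathfrak m+\tau\delta_z$ has mean $a'$, and its covariance tends to that of $\mathfrak m$ as $a'\to a$. So $\Phi$ is continuous.

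A measure with mean $a$ is supported on the smallest face containing $a$. If $v^\top Sv\le0$ for all directions $v$ of that face, then $\langle S,\Cv\rangle\le0$ on $\mathcal C(a)$, and $\Phi=0$. If $v^\top Sv>0$ for one such direction, equal masses at $a\pm\tau v$ give a positive value for small $\tau$.\qed

\subsection{Proof of Theorem~\ref{thm:floor}}

For $\cH_\lin$, put $\alpha=1$ and $\Theta_k=\Psi(M_k)$. For $\cH_{1-sh}$, put $\alpha=1-sh$ and $\Theta_k=\Phi(a_k^\star,S)$, where $S=(M_k)_\pp-sI$. These quantities are uniformly bounded. Fix $\epsilon>0$.

\emph{Claim.} For small $h$, at every date and state, every one-step factor of the class has $\delta\ge h^2(\Theta_k-\epsilon)$. Some factor of the class, chosen measurably in the state, has $\delta\le h^2(\Theta_k+\epsilon)$.

Given the claim, apply Lemma~\ref{lem:add} with $d_i=h^2(\Theta_i-\epsilon)_+$ and with $d_i=h^2(\Theta_i+\epsilon)$. Both sums are $O(h)$, so
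\[
\Bigl|h^{-1}\Delta_k(y;\cH)-\E^\Q_{k,y}\sum_{i=k}^{K-1}h\Theta_i\Bigr|\le T\epsilon+C\sqrt h .
\]
The theorem then follows from \eqref{eq:riemann} and the uniform continuity of $\Phi$ and $\Psi$ on compact sets.

We prove the claim in four steps. In these steps $V$ denotes a one-step factor and $M=M_k$. Both lower bounds use the following consequence of \eqref{eq:witness} and Taylor's formula. Suppose that $\EE[VW]\le1$, $W\ge1/2$, $\EE|W-1|^3=O(h^3)$ and $\EE(W-1)=O(h^2)$. Since $\alpha=1-O(h)$,
\begin{equation}\label{eq:taylor}
\delta\ge\EE(W-1)-\tfrac\gamma2\EE(W-1)^2-Ch^3 .
\end{equation}

\emph{Step 1: lower bound for $\cH_{1-sh}$.}
Let $\mathfrak m$ be a mean-zero probability on $\cA-a^\star$ whose covariance $\Cv$ attains $\Phi(a^\star,S)$. By \eqref{eq:foc}, $\lambda\cdot v=0$ for $\mathfrak m$-almost every $v$. Put $W=\int\tilde R_v^\alpha\,\mathfrak m(dv)$. Then $\EE[VW]\le1$ by \eqref{eq:feas}, and $W\ge e^{-Ch}$ by Jensen's inequality.

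From \eqref{eq:mgf} and $\|\omega\|_3\le C$,
\[
\EE(W-1)=\tfrac12h^2\langle S,\Cv\rangle+O(h^3).
\]
Now expand the exponential in \eqref{eq:rel}. The term of order $\sqrt h$ integrates to zero against $\mathfrak m$, so
\[
W-1=h\chi_{\Cv\oplus0}+O(h^{3/2}e^{C|\zeta|}).
\]
Thus $\EE|W-1|^3=O(h^3)$ and $\EE(W-1)^2=\frac12h^2\|\Cv\|^2+O(h^{5/2})$. By \eqref{eq:taylor}, $\delta\ge h^2\Phi(a^\star,S)-Ch^{5/2}$.

\emph{Step 2: upper bound for $\cH_{1-sh}$.}
The pair $(a^\star,S)$ lies in a fixed compact set. Both $\Phi$ and the expression in braces in \eqref{eq:phidual} are continuous. So one finite list of pairs $(S',e)$ attains the infimum within $\epsilon/2$ at every point of that set. Choose the first pair in the list that does so at $(a^\star,S)$.

Apply Lemma~\ref{lem:trial} with $N=M+(S'-S)\oplus0$. By \eqref{eq:foc}, the right side of \eqref{eq:trialbudget} is at most
\[
c:=h^2\max_{v\in\cA-a^\star}\bigl(\tfrac12v^\top S'v-e\cdot v\bigr)+C_\epsilon h^3 .
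\]
Hence $V=e^{-c}\nu/l$ satisfies \eqref{eq:feas}. By \eqref{eq:trialdefect}, for small $h$,
\[
\delta=\frac c\alpha+\frac{h^2\|S-S'\|^2}{4\gamma}+O_\epsilon(h^{5/2})\le h^2\bigl(\Phi(a^\star,S)+\epsilon\bigr).
\]

\emph{Step 3: upper bound for $\cH_\lin$.}
Write $a^\star=A^\top\pi^\star$. For a log-linear factor, the measure $Vl\,d\cN(0,I)$ in the variable $\zeta$ equals
\begin{equation}\label{eq:product}
e^{-h\mu^\top(g-\Gamma\pi^\star)}\ \cN(m,I_n)\otimes\Pi,\qquad m=\sqrt h\,(A^{-1}\Gamma^\top\mu-\lambda).
\end{equation}
Here $\Pi$ can be any probability on $\R^{n'}$ with a positive density. By \eqref{eq:foc}, $\lambda=A^{-1}\Gamma^\top\mu$ for some $\mu\ge0$ with $\mu^\top(g-\Gamma\pi^\star)=0$. Take the one of minimum norm, and take $\Pi=\cN(0,I+hM_{\perp\perp})$. This is the trial factor with $e=0$ and $N=0\oplus M_{\perp\perp}$. By \eqref{eq:trialdefect}, $\delta=h^2\Psi(M)+O(h^{5/2})$.

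\emph{Step 4: lower bound for $\cH_\lin$.}
We may assume that $\delta\le h^2\Psi(M)$. By \eqref{eq:hell} and Lemma~\ref{lem:step},
\[
\E_0|Vl-1|\le\EE|V-1|+\E_0|l-1|\le Ch .
\]
So the measure \eqref{eq:product} has mass $1-O(h)$, and $\cN(m,I_n)$ is within $O(h)$ of $\cN(0,I_n)$ in total variation. Therefore $|m|\le Ch$.

Let $M'=M-0\oplus M_{\perp\perp}$. Then $\Psi(M)=\|M'\|^2/(4\gamma)$ and $\E_0[\chi_{M'}\mid\zeta^\perp]=0$. Let $\varsigma$ be a smooth, even, compactly supported function with values in $[0,1]$ that equals one on a large ball. Put
\[
\varphi=\gamma^{-1}\bigl(\varsigma\chi_{M'}-\E_0[\varsigma\chi_{M'}\mid\zeta^\perp]\bigr).
\]
This function is even and is bounded together with its derivatives. Its Gaussian mean in $\zeta^\parallel$ is zero for every $\zeta^\perp$. As the ball grows, $\varphi\to\chi_{M'}/\gamma$ in $L^2(\cN(0,I))$, uniformly over bounded $M$. We can therefore fix $\varsigma$, independently of $h$, date and state, so that
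\[
\E_0[\chi_M\varphi]-\tfrac\gamma2\E_0\varphi^2\ge\Psi(M)-\epsilon/2 .
\]

Set $W=1+h\varphi(\zeta^\parallel-m,\zeta^\perp)$. By \eqref{eq:product}, $\EE[VW]=\EE V\le1$ for every $\Pi$. Evenness gives $\E_0\nabla\varphi=0$, so $\E_0\varphi(\zeta^\parallel-m,\zeta^\perp)=O_\epsilon(h^2)$. Lemma~\ref{lem:step} then gives
\[
\EE(W-1)=h^2\E_0[\chi_M\varphi]+O_\epsilon(h^{5/2}),\qquad
\EE(W-1)^2=h^2\E_0\varphi^2+O_\epsilon(h^3).
\]
By \eqref{eq:taylor}, $\delta\ge h^2(\Psi(M)-\epsilon)$ for small $h$. This proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:blind}}

The minimand in \eqref{eq:dp} is coercive in $a$, so it attains its minimum on $\cA^j$. The minimizer satisfies the $\varepsilon$-relaxed row when $\varepsilon$ is large. Hence the largest possible value of $J(\pi^{j,\varepsilon})$ is $U(\CE^\star e^{G_k^j})$. By \eqref{eq:dualce}, the infimum of $D$ over $\upsilon$ and $\cH$ is $U(\CE^\star e^{\Delta_k})$. This proves the criterion.

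Apply \eqref{eq:mgf} with exponent $\beta$:
\begin{equation}\label{eq:gain}
G_k^j=\max_{v\in\cA^j-a_k^\star}\frac1\beta\log\EE\tilde R_v^\beta
=\max_{v\in\cA^j-a_k^\star}\Bigl\{h\lambda_k\cdot v-\tfrac\gamma2h|v|^2+\beta^{-1}\cD_k(\beta hB_\parallel v)\Bigr\}.
\end{equation}
The last term is at most $Ch^2|v|^2$ in absolute value, and $\lambda_k$ is bounded. For small $h$ the maximizers are therefore bounded, and dropping that term costs $O(h^2)$. Also
\[
\lambda_k\cdot v-\tfrac\gamma2|v|^2=\tfrac\gamma2\bigl\{|\hat a_k-a_k^\star|^2-|\hat a_k-a_k^\star-v|^2\bigr\}.
\]
Lemma~\ref{lem:limit} now gives $G_k^j=h\mathfrak g_j+o(h)$. Statements (i) and (ii) follow from Theorem~\ref{thm:floor} and the continuity of $\mathfrak g_j$, $c_0$ and $c_\lin$.\qed

\subsection{Proof of Theorem~\ref{thm:repair}}

(i) If $Z\sim\cN(\sqrt hm_i,\Omega_i)$, then $R(a)^\alpha$ has mean $e^{\alpha h\psi_i(a)}$. Hence
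\[
\E_i[H_{i+1}X_{i+1}^\alpha]=H_iX_i^\alpha e^{-h\kappa_i},\qquad\kappa_i\ge0.
\]
This gives $\cG_\alpha\subset\cH_\alpha$. Telescoping gives $1-\E[H_KX_K^\alpha]=\E\sum_iH_iX_i^\alpha(1-e^{-h\kappa_i})$. Now add and subtract $\upsilon H_KX_K^\alpha$ in $D-J$. The term in braces is nonnegative by the definition of $U_\alpha^\star$.

(ii) By Lemma~\ref{lem:reg}, there is $s_0$ with $\|B^\top\nabla^2\omega_k(x)B\|_{\rm op}\le s_0$ for all $h,k,x$. Then $\cD_k(\alpha hB_\parallel v)\le\frac12\alpha^2h^2s_0|v|^2$. So \eqref{eq:closure} holds whenever $1-\alpha\ge s_0h$, and Theorem~\ref{thm:closure} gives $\Delta_k(y;\cH_\alpha)=0$.

For the Gaussian family, use the trial factor with $N=M_i$ and $e=0$ at each date. We have
\[
\alpha(I+hM_i)\preceq(1-s_0h)(1+s_0h)I\preceq I.
\]
By \eqref{eq:trialbudget} and \eqref{eq:foc}, the budget holds, with equality at $v=0$. The increment $\xi_{i+1}$ is a Gaussian likelihood ratio with covariance $\Omega_i=I+hM_i$, divided by the log-affine function $R_{i+1}(a_i^\star)^\alpha$. It is therefore a multiple of another Gaussian likelihood ratio with the same covariance. Its largest budget over $\cA$ equals one, so the multiple is the one in \eqref{eq:gauss}. Thus $H\in\cG_\alpha$. By \eqref{eq:trialdefect}, $\delta_i\le Ch^3$, and Lemma~\ref{lem:add} gives $\Delta(H)\le Ch^2$.

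(iii) Combine (ii) with the criterion in Theorem~\ref{thm:blind}.\qed

\subsection{Proof of Theorem~\ref{thm:bench}}

\emph{Tail behavior.}
The envelope theorem applied to \eqref{eq:dp} gives
\[
(\log q_k)'(y)=\beta h\,\partial_yf(y,a_k^\star)+F\omega_k'(x_k).
\]
Also $\omega_k'(x_k)=\EE[(\log q_{k+1})'(Y_{k+1})]$. Iterating, and then using \eqref{eq:riemann}, we obtain
\begin{equation}\label{eq:envelope}
\begin{aligned}
\omega_k'(x_k)&=\beta h\,\E^\Q_{k,y}\sum_{i=k+1}^{K-1}F^{i-k-1}a_i^\star\cdot\theta'(Y_i),\\
u_y(t,y)&=\beta\,\bar\E_{t,y}\int_t^Te^{-\kappa_Y(\tau-t)}a^\star\cdot\theta'(Y_\tau)\,d\tau .
\end{aligned}
\end{equation}
So $u_y$, $\hat a$ and $\mathfrak g_j$ are bounded independently of $T$. The drift in \eqref{eq:sde} is therefore $-\kappa_Yy$ plus a term bounded independently of $T$, and $Y_\tau-e^{-\kappa_Y(\tau-t)}y$ is uniformly bounded in $L^2$. Since $\theta'$ vanishes at infinity,
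\begin{equation}\label{eq:tail}
u_y(t,y)\to0\quad\text{and}\quad\hat a(t,y)\to\theta(\pm\infty)/\gamma
\qquad\text{as }y\to\pm\infty,\text{ uniformly in }t\le T\text{ and }T.
\end{equation}
On a fixed grid, the same argument with \eqref{eq:chain} and $F>0$ gives $\hat a_k(y)\to\theta(\pm\infty)/\gamma$.

In Market~I, these limits correspond to the weights $25/24$ at $+\infty$ and $-5/8$ at $-\infty$. So the optimum is interior in the right tail, and the no-short row has a positive gain in the left tail. By \eqref{eq:gain}, this also holds on a fixed grid.

In Market~II, the limiting premia are $(0.15,-0.06)$ and $(-0.06,0.18)$. The corresponding optimal weights are $(1,0)$ and $(0,1)$. In each case the two active rows are independent and have positive multipliers. Thus, in both markets, every no-short row has $\mathfrak g_j>0$ in one tail and $\mathfrak g_j=0$ in the other.

\emph{Part (i).}
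Let $f^\star=\max_{a\in\cA}f(\cdot,a)$. The function $q_{K-1}=e^{\beta hf^\star}$ is nonincreasing and not constant. Hence $\omega_{K-2}$ is bounded and strictly decreasing. It cannot be concave on a right half-line, so $\omega_{K-2}''>0$ at arbitrarily large points.

The map $y\mapsto x_{K-2}(y)=Fy+O(1)$ is continuous. It therefore reaches such a point at a state where the optimum is interior. There $\lambda_{K-2}=0$, and \eqref{eq:closure} fails for $\alpha=1$ and small $v\ne0$. By Theorem~\ref{thm:closure}, $\Delta_k(\cdot;\cH_1)$ is bounded away from zero on compact sets for $k\le K-3$.

The gain $G_k^j$ is continuous, positive in one tail and zero in the other. Near a boundary point of $\{G_k^j>0\}$, there is therefore an open interval on which $0<G_k^j<\Delta_k$. Apply Theorem~\ref{thm:blind}.

\emph{Part (ii).}
Let $z$ be the absolute value of the hyperbolic tangent in the premia. Consider the following three states.
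\begin{center}\small
\begin{tabular}{lccl}
\toprule
State & $z$ & Premium of the held asset & Maximizer of $f$, as weights\\
\midrule
Market I, $y>0$ & $0.9$ & $0.1(z+1/4)$ & $0.115/0.12$\\
Market II, $y>0$ & $0.48$ & $0.105(z+3/7)$ & $(0.0954/0.0972,\ 0)$\\
Market II, $y<0$ & $0.48$ & $0.12(z+1/2)$ & $(0,\ 0.1176/0.1452)$\\
\bottomrule
\end{tabular}
\end{center}
In Market~II, the other asset has premium $0.0024$ and $-0.0054$, respectively. This is below $\gamma(AA^\top)_{12}=0.0297$ times the held weight, so that asset is strictly excluded.

Near each of these states, the maximizer lies in the relative interior of an edge. There $f^\star-r$ is a positive multiple of $(z+c)^2$, with $c=1/4$, $3/7$ or $1/2$. Its second derivative in $y$ has the sign of $1-3z^2-2cz$, which is negative in all three cases.

In Market~II the two edge directions span $\R^2$. So in each market we can choose one of the states for which the edge direction $v$ has $B_\parallel v\ne0$. Let $\mathcal I$ be a small compact interval around that state.

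By \eqref{eq:hjb}, as $\tau\uparrow T$ we have $u(\tau,\cdot)/(T-\tau)\to\beta f^\star$ and $u_y\to0$ uniformly on $\mathcal I$. The limit $\beta f^\star$ is strictly convex there. Hence, for every $\tau$ close to $T$, $u_{yy}(\tau,\cdot)>0$ somewhere in $\mathcal I$, while $a^\star$ stays in the relative interior of the same edge. At such a point $v^\top M_\pp v=u_{yy}(B_\parallel v)^2>0$.

By Proposition~\ref{prop:phi}, $\Phi(a^\star,M_\pp)$ is positive on a nonempty open subset of $(t,T)\times\R$. The law of \eqref{eq:sde} is equivalent to the Ornstein--Uhlenbeck law, so $c_0(t,y)>0$. The boundary-point argument of part~(i), applied to $\mathfrak g_j(t,\cdot)$, gives the interval in the blind zone.

\emph{Part (iii).}
All constants in this part are independent of $T$. By \eqref{eq:tail}, there are $y_1$ and a compact interval $\mathcal J$ in the interior of $\cA$ such that $a^\star(t,y)\in\mathcal J$ for $y\ge y_1-1$. Started from $y_1$, the factor stays within distance one for a fixed short time with probability at least $1/2$. The integrand in \eqref{eq:envelope} is nonnegative, and it is bounded away from zero on that event and time interval. So there is $\eta_0>0$ with $u_y(t,y_1)\le-2\eta_0$ for all $t\le T-1$. By \eqref{eq:tail}, choose $y_2>y_1$ with $u_y(t,y_2)\ge-\eta_0$ for all $t$.

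Every sufficiently small number $\Cv>0$ belongs to $\mathcal C(a)$ for all $a\in\mathcal J$. Hence, for $t\le T-1$,
\[
\int_{y_1}^{y_2}\Phi(a^\star,B_\parallel^2u_{yy})\,dy\ \ge\ \tfrac12\Cv B_\parallel^2\eta_0-\tfrac\gamma4\Cv^2(y_2-y_1).
\]
Fix $\Cv$ so small that the right side is positive.

We use the following consequence of \citet{Aronson68}. Consider a diffusion with bounded measurable drift and a bounded, uniformly elliptic diffusion coefficient that depends only on time. Its unit-time transition density has a Gaussian lower bound whose constants depend only on those bounds. This applies to $e^{\kappa_Y(\tau-t+1)}Y_\tau$ on $[t-1,t]$. The variables $Y_{t-1}$ are bounded in $L^2$, uniformly in $t\ge1$ and $Y_0\in\mathcal Y$. So the density of $Y_t$ is uniformly bounded below on $[y_1,y_2]$.

Since $\Phi\ge0$, we obtain $c_0(0,y)\ge c(T-2)$ on $\mathcal Y$ for some $c>0$. For large $T$ this exceeds the uniform bound on $\mathfrak g_j$. Apply Theorem~\ref{thm:blind}.

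\emph{Part (iv).}
By uniqueness for \eqref{eq:hjb}, the function $u$ of the product market is $\sum_\ell u(t,y_\ell)$ plus a function of time. So $\hat a$ and $a^\star$ are computed coordinatewise, the coordinates of \eqref{eq:sde} are independent, and $M_\pp$ is diagonal.

For diagonal $S$, off-diagonal entries of $\Cv$ only lower the objective that defines $\Phi$. Replacing a measure on the box by the product of its marginals removes these entries. Thus $\Phi$ is additive over the copies, and the constant for the product market is
\[
\sum_{\ell=1}^nc_0(0,y_\ell)\ \ge\ n\min_{\mathcal Y}c_0(0,\cdot).
\]
The minimum is positive by part~(ii). The gain $\mathfrak g_j$ of a row equals its one-asset value, which is bounded independently of $n$. Apply Theorem~\ref{thm:blind}.

The last sentence of the theorem follows from \eqref{eq:tail} and the coordinatewise form of $\hat a$.\qed

\end{document}
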